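# A Short Proof of PAC Time-Optimality for Model-Free Control Synthesis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Lu, Chen, Sokolsky, Lee and Kong derive a probably approximately correct (PAC) bound on the reaching time of their algorithm SPT-DGPQ from a PAC bound on its value. We prove their theorem with one chain of inequalities, keeping the same premise, time gap, confidence and sample size. The proof needs no auxiliary lemma, and it also covers trajectories that crash or run out of time. The premise cannot be dropped, since the theorem is false for arbitrary dynamics. For a Lipschitz Q-function and an explicit configuration of the algorithm, we prove the premise too, without the sample complexity theory of Gaussian processes.**

## I. Introduction

A controller that arrives late may be of little more use than one that never arrives. Consider a drone that has learned to carry medicine through a cluttered area. Its learning algorithm promises a nearly optimal discounted reward, but its operator wants to know how many steps it may lose against the fastest safe route.

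Liu et al. [1, Theorem 1] answer this question for SPT-DGPQ, a variant of delayed Gaussian process Q-learning (DGPQ) [2]. They take a value guarantee from [2], argue that value and reaching time order all policies in the same way, and then expand the difference of two returns to bound the delay.

No ordering of policies is needed. Every return, successful or not, lies within a fixed distance below its discounted arrival bonus, and this fact alone gives the theorem. Our contributions are the following.

1) We prove the theorem of [1] in a few lines from the value guarantee on which it rests there (Theorem 1).
2) So that the learning step is not left to a citation, we prove that guarantee directly under explicit conditions (Lemma 1 and Theorem 2). This part uses noise-free Gaussian processes and exploring starts, and does not cover every configuration of the algorithm.
3) We show that the theorem is false if it is read as holding for arbitrary dynamics with no premise.

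Section II reviews earlier work, and Sections III and IV fix the setting. Section V contains the proofs, Section VI gives two examples, and Section VII concludes.

## II. Related Works

It is classical that a discounted goal reward favors short paths [3]; a recent version for safe arrival is [4, Proposition D.7]. When other rewards are present, the arrival bonus must dominate them. Conditions of this kind have been given for meeting a deadline [5], for settling-time requirements [6], and for an exactly optimal policy to be time-optimal [7, Theorem 2].

The closest work is [1], which contains the only earlier proof we know. Weighing the bonus against the largest total penalty is the idea of its Lemma 2, and we keep that idea. We apply it to one policy at a time and compare with a fastest policy, not a value-optimal one. This removes the monotonicity lemma [1, Lemma 1] and the tacit assumption that the learned policy arrives. Table I compares the two proofs.

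| Proof | Monotonicity lemma | Failed episodes | Value guarantee |
|---|---|---|---|
| Liu et al. [1] | used | not treated | attributed to [2] |
| This paper | not needed | covered | same premise in Theorem 1; proved for Theorem 2 |

TABLE I: Ingredients of the two proofs.

The analysis in [2] assumes a Lipschitz Q-function and bounds the number of suboptimal steps during a run. A statement about the final policy at every initial state is a different one, so we prove it separately. We use optimistic Lipschitz envelopes [2], [8], exploring starts and asynchronous value iteration [9], covering times [10], and the loss bound for greedy policies [11]. What we add is the observation that SPT-DGPQ reads a Gaussian process's mean only at the point just fitted. Without noise, there is then no regression error to analyze.

## III. Preliminaries

### A. Episodes and Reward

The setting is that of [1]. The state space $S$ is a compact metric space, the action space $A$ is finite, and the unknown dynamics $s_{t+1}=f(s_t,a_t)$ are deterministic. We are given sets $S_{target}\subset S_{safe}\subset S$, a horizon $T\ge1$ and a discount factor $\gamma\in(0,1)$.

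An episode starts in $S^\circ:=S_{safe}\setminus S_{target}$. It ends when it leaves $S^\circ$, or at time $T$. If a safety margin is used, the states at which it aborts an episode are removed from $S_{safe}$, for all policies alike. This convention is implicit in [1], since a margin could block the fastest route.

Let $d_{target}(s)\in[0,d_{max}]$ be the distance from $s$ to the target. The reward of [1], which comes from signal temporal logic robustness, is

$$
r_t=\begin{cases} r_{max} & \text{if } s_t\in S_{target},\\ -\min_{t'\le t}d_{target}(s_{t'}) & \text{otherwise,}\end{cases} \tag{1}
$$

where $r_{max}\ge D/\gamma^T$ and $D:=d_{max}\sum_{t=0}^T\gamma^t>0$. The value $v^\pi(s_0)$ of a policy $\pi$ is the sum of $\gamma^tr_t$ over its episode, and $v^*(s_0)=\max_\pi v^\pi(s_0)$.

### B. Gaussian Processes

Section V-B uses one fact about a noise-free Gaussian process (GP) with a strictly positive definite kernel. Its variance is positive at every point that has not been fitted. At a fitted point, the variance is zero and the mean is the observed value.

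## IV. Problem Formulation

### A. Motivating Example

Suppose the drone starts at distance 3 from the target and has two routes of two steps each. One passes through a state at distance 1, the other through a state at distance 2. The reaching times are equal, but the values differ by $\gamma$.

The equivalence in [1, Lemma 1] would force these values to be equal, so that lemma does not hold as stated. Reaching time determines value only up to a bounded error, which will be enough.

### B. Assumptions

Let $\mathcal N_S$ be a covering number of $S$. A learner has the *value guarantee* if, after $m=\mathrm{poly}(\mathcal N_S,1/\epsilon,1/\delta,1/(1-\gamma))$ samples, its policy $\pi$ satisfies

$$
\forall s_0\in S^\circ,\qquad \Pr[\,v^*(s_0)-v^\pi(s_0)\le\epsilon\,]\ge1-\delta. \tag{2}
$$

This is what [1] calls PAC-MDP. It is taken as given for SPT-DGPQ in [1, Section III-E and Equation (14)].

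### C. Problem Statement

**Definition 1** (Reaching time)**.** *If the episode of $\pi$ from $s_0$ ends in $S_{target}$, then $t^\pi_{rec}(s_0)$ is its final time. Otherwise $t^\pi_{rec}(s_0)=\infty$. We set $t^*_{rec}(s_0)=\min_\pi t^\pi_{rec}(s_0)$.*

**Definition 2** (PAC time-optimality)**.** *A learner is PAC time-optimal with gap $\epsilon_{rec}$ if, after polynomially many samples,*

$$
\forall s_0\in S^\circ,\qquad \Pr[\,t^\pi_{rec}(s_0)\le t^*_{rec}(s_0)+\epsilon_{rec}\,]\ge1-\delta. \tag{3}
$$

## V. PAC Time-Optimality of SPT-DGPQ

### A. From Value to Reaching Time

**Theorem 1** (Liu et al. [1])**.** *Let SPT-DGPQ, or any other learner, have the value guarantee (2) for the reward (1). Then it satisfies (3), with the same $m$ and $\delta$, for*

$$
\epsilon_{rec}=\log_\gamma\Big(1-\frac{\epsilon+D}{\gamma^Tr_{max}}\Big),
$$

*whenever this logarithm is defined.*

*Proof.* Set $\gamma^\infty=0$. Every reward other than the arrival bonus lies in $[-d_{max},0]$, so every policy satisfies

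$$
r_{max}\gamma^{t^\pi_{rec}(s_0)}-D\;\le\;v^\pi(s_0)\;\le\;r_{max}\gamma^{t^\pi_{rec}(s_0)}. \tag{4}
$$

Fix $s_0$ and let $k=t^*_{rec}(s_0)$. If $k=\infty$, there is nothing to prove, so let $k\le T$. Apply the upper bound in (4) to the learned policy and the lower bound to a fastest policy. On the event in (2),

$$
r_{max}\gamma^{t^\pi_{rec}(s_0)}\;\ge\;v^*(s_0)-\epsilon\;\ge\;r_{max}\gamma^k-(\epsilon+D)\;\ge\;r_{max}\gamma^k\Big(1-\frac{\epsilon+D}{\gamma^Tr_{max}}\Big), \tag{5}
$$

where the last step uses $\gamma^k\ge\gamma^T$. The right side equals $r_{max}\gamma^{k+\epsilon_{rec}}$. Since $\gamma<1$, we get $t^\pi_{rec}(s_0)\le k+\epsilon_{rec}$. □

Safety needs no separate argument. The right side of (5) is positive, so the reaching time is finite. Thus, whenever safe arrival by time $T$ is possible, the learned policy achieves it with probability at least $1-\delta$.

### B. A Direct Proof of the Value Guarantee

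Theorem 1 does not depend on this subsection, which concerns the step that [1] leaves to a citation.

To make the task Markovian, use states $x=(s,\rho,t)$, where $\rho\in[-d_{max},0]$ caches the previous reward and $t$ is the clock. An initial state $s_0$ becomes $(s_0,-d_{max},0)$. The reward $r(x)$ is $r_{max}$ on the target and $\max\{\rho,-d_{target}(s)\}$ elsewhere. The non-terminal states form the set

$$X=S^\circ\times[-d_{max},0]\times\{0,\dots,T-1\},$$

which we give the maximum metric. From $x\in X$, action $a$ leads to $x'=(f(s,a),r(x),t+1)$, and

$$
q^*(x,a)=r(x)+\gamma v^*(x'),\qquad v^*(x)=\max_a q^*(x,a).
$$

At terminal states, $v^*=r$.

SPT-DGPQ keeps one GP per action and a table $\hat q$, initially equal to $r_{max}/(1-\gamma)$. Let $\hat v=\max_a\hat q(\cdot,a)$ on $X$, and $\hat v=r$ at terminal states. A training step at $(x,a)$ proceeds as follows.

1) Form $y=r(x)+\gamma\hat v(x')$. If the variance of $GP_a$ at $x$ exceeds $\sigma_{tol}^2$, fit $(x,y)$.
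2) If this fit brings the variance to at most $\sigma_{tol}^2$, and the new mean $\mu$ at $x$ satisfies $\hat q(x,a)>\mu+\eta$, reset $GP_a$ and update

$$
\hat q(\cdot,a)\leftarrow\min\{\hat q(\cdot,a),\ \mu+\eta/2+L\,\mathrm{dist}(\cdot,x)\}. \tag{6}
$$

Here $\eta$ and $L$ are positive parameters. Actions and the output policy are greedy for $\hat q$. The maximum in $\hat v$ is that of DGPQ, whose update rule [1] adopts, although line 14 of its pseudocode omits the maximum.

For $\epsilon>0$ and $\delta\in(0,1)$, we impose three conditions.

- **(C1)** Each $q^*(\cdot,a)$ is $L$-Lipschitz on $X$.
- **(C2)** The GPs are as in Section III-B, $\sigma_{tol}=0$, and $\eta=\epsilon/(2T^2)$.
- **(C3)** $X$ is covered by finitely many cells of diameter at most $h=\eta/(2L)$, each with a single clock value. Each training episode independently picks a cell and a first action uniformly, and draws its start from an atomless distribution on that cell.

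Let $K$ be the number of cell–action pairs. If $\mathcal N_S$ sets of diameter at most $h$ cover $S$, product cells give $K\le|A|\,T\,\mathcal N_S\lceil d_{max}/h\rceil$.

**Lemma 1** (Value guarantee)**.** *Assume (C1)–(C3) and let $m\ge T^2\lceil K\ln(TK/\delta)\rceil$. With probability at least $1-\delta$, the output policy satisfies $v^*(s_0)-v^\pi(s_0)\le\epsilon$ for all $s_0\in S^\circ$.*

*Proof.* The mean is read only at the point just fitted, so $\mu=y$ in every update. If $\hat q\ge q^*$, then $y\ge q^*(x,a)$, and by (C1) the update (6) preserves $\hat q\ge q^*$. This inequality holds initially. Hence $\hat q$ stays above $q^*$, never increases, and remains $L$-Lipschitz.

Almost surely, each episode starts at a state never seen before. Its first step $(x,a)$ is therefore fitted. Whether or not an update follows, this step leaves

$$
\hat q(x,a)-q^*(x,a)\;\le\;y+\eta-q^*(x,a)\;=\;\gamma\big(\hat v(x')-v^*(x')\big)+\eta. \tag{7}
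$$

An episode uses at most $T$ samples, so training contains $T$ consecutive blocks of $n=\lceil K\ln(TK/\delta)\rceil$ episodes. Except with probability at most $TKe^{-n/K}\le\delta$, every block picks every cell–action pair.

On this event, we claim that after block $j$,

$$\hat q-q^*\le2j\eta\quad\text{at all states of } X \text{ with clock } T-j.$$

Consider a start $(x,a)$ in block $j$ with clock $T-j$. Its successor is terminal or is covered by the claim for $j-1$, so (7) is at most $(2j-1)\eta$. Since $\hat q-q^*$ is $2L$-Lipschitz, it is at most $(2j-1)\eta+2Lh=2j\eta$ on the whole cell. The claim follows by induction.

At the end of training, for every $x\in X$ and $a=\pi(x)$,

$$
v^*(x)\le\hat v(x)=\hat q(x,a)\le r(x)+\gamma v^*(x')+2T\eta.
$$

Iterating over the at most $T$ steps of an episode gives $v^*(s_0)\le v^\pi(s_0)+2T^2\eta=v^\pi(s_0)+\epsilon$. □

**Theorem 2** (Explicit sample size)**.** *Under (C1)–(C3), SPT-DGPQ satisfies (3) with the gap of Theorem 1 after $T^2\lceil K\ln(TK/\delta)\rceil$ samples. With probability at least $1-\delta$, the bound holds for all initial states simultaneously.*

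*Proof.* Apply (5) on the event of Lemma 1. □

These conditions are real restrictions. Condition (C3) randomizes the cache, the clock and the first action, whereas [1] randomizes only the physical state. Condition (C1) is the regularity assumption of DGPQ, but it is strong for this reward. The function $q^*(\cdot,a)$ jumps where $f(\cdot,a)$ enters the target, so the metric must separate the two sides. The same caveat applies to any use of [2] for this task.

## VI. Case Studies

### A. Size of the Gap

The numerical example in [1] has $\epsilon=0.1$, $\gamma=0.95$, $T=100$, $d_{max}=10$ and $r_{max}=10^5$. Theorem 1 gives $\epsilon_{rec}\approx7.99$, as reported there.

Finite reaching times are integers, so the learned policy is exactly time-optimal from $s_0$ on the event in (2) once $\epsilon_{rec}<1$. This happens when

$$
r_{max}>\frac{\epsilon+D}{\gamma^T(1-\gamma)}.
$$

In the example, $r_{max}=7\cdot10^5$ suffices.

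### B. The Premise Cannot Be Dropped

Let $S=[0,3]$, $S_{safe}=[0,2]$, $S_{target}=[0,1]$, $A=\{a,b\}$ and $z=3/2$. For $c\in A$, define $f_c(z,c)=3$, and let $f_c=0$ at every other state–action pair. Both systems satisfy Section III-A and have $t^*_{rec}(z)=1$.

With uniformly sampled starts, training almost surely never visits $z$. The output policy therefore has the same distribution under $f_a$ and $f_b$. It chooses some action $c$ at $z$ with probability at least $1/2$, and under $f_c$ that choice gives $t^\pi_{rec}(z)=\infty$.

Thus (3) fails for one of the two systems whenever $\delta<1/2$, whatever the sample size and the finite gap. Any correct form of the theorem needs a premise such as (2), or regularity such as (C1).

## VII. Conclusion

The PAC time-optimality theorem of Liu et al. follows from the two-sided bound (4) and the single chain (5). The argument keeps their constants, needs no monotonicity between value and time, and yields safe arrival as well. Under (C1)–(C3), the value guarantee also has an elementary proof. It would be useful to replace (C1) by a condition that allows the jumps caused by the arrival bonus.
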